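# The end of the Poisson regime in particle systems with Gaussian interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ confined particles in $\mathbf R^d$ with a Gaussian-type pair interaction, at inverse temperature $\beta\gg N^{-1}\log N$. Suppose that the equilibrium measure lives on a smooth connected domain, with density comparable to the $\kappa$-th power of the distance to the boundary, $\kappa\ge0$. We show that the local point process is asymptotically Poisson as long as $\log\beta\ll N^{1/(d+1+2\kappa)}\log N$, and asymptotically empty once $\log\beta$ exceeds a constant multiple of this scale. The edge therefore decides when the bulk stops being Poisson. For every bounded equilibrium density, ground states are locally empty in the interior of the support, so they do not crystallize there. All limits hold in measure with respect to the centering point.

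## 1. Introduction and motivation

Consider $N$ particles $X_N=(x_1,\dots,x_N)\in(\mathbf R^d)^N$ with pair interaction $g$ and confining potential $V$. Their Hamiltonian and Gibbs measure are

$$\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad \mathrm d\mathbb P_{N,\beta}=\frac1{Z_{N,\beta}}e^{-\beta\mathcal H_N}\,\mathrm dX_N,\tag{1.1}$$

where $\beta$ may depend on $N$. When $N\beta\to\infty$, the empirical measure $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$ approaches the equilibrium measure $\mu_V$, the probability measure minimizing

$$\mathcal E(\mu)+\int V\,\mathrm d\mu,\qquad \mathcal E(\mu):=\iint g(x-y)\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$

The microscopic arrangement near a point $x$ is recorded by the local point process

$$\Xi^x:=\sum_{i=1}^N\delta_{N^{1/d}(x_i-x)}.\tag{1.2}$$

We ask how far the system can be cooled before $\Xi^x$ stops being Poisson, and what replaces the Poisson process. Our model case is $g(x)=e^{-|x|^2}$.

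For Coulomb and Riesz gases there is an established picture. The local process is Poisson at high temperature, balances energy against entropy at a critical temperature [15], and is conjectured to become a lattice at low temperature in suitable dimensions. Poisson limits were proved for general interactions at $\beta\simeq N^{-1}$ by Lambert [13]. For intermediate temperatures see [3, 11] on the line and [18, 21] in the plane.

Padilla-Garza, Peilen and Thoma [17] considered *weakly interacting* kernels, those with a positive integrable Fourier transform. Their motivating example is the Gaussian kernel, which arises in the training of radial basis function networks. They obtained a Poisson limit for $N^{-1}\ll\beta\ll N^{-1/2}$, and suggested that the optimal condition is $\beta\to0$ [17, Remark 2.6]. To our knowledge, theirs is the widest published range for the Gaussian kernel. The same Gibbs measures have been proposed as sources of quadrature nodes [20], because $\mathcal E(\mathrm{emp}_N-\mu_V)$ is a squared maximum mean discrepancy.

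We find that the Gaussian kernel behaves quite differently. Suppose that $\mu_V$ lives on a smooth connected domain and vanishes to order $\kappa\ge0$ at its boundary. Then the Poisson regime extends to the stretched exponential scale

$$\log\beta\asymp N^{\frac1{d+1+2\kappa}}\log N.\tag{1.3}$$

Changing $\mu_V$ in an arbitrarily thin boundary layer can thus change the temperature at which the whole bulk ceases to be Poisson. Beyond (1.3) no lattice appears, although at fixed density Gaussian energies are known to be minimized by lattices in dimensions 8 and 24 [7]. The particles condense onto a thin set, and a typical microscopic window is empty.

The mechanism is as follows. Up to an error $e^{-cn\log n}$, the energy is a quadratic form in the moments of $\mathrm{emp}_N-\mu_V$ of degree at most $n$. The gas therefore tries to be an equal-weight quadrature rule of degree $n$, where $n\log n\approx\log\beta$. Counting constraints, as in the physics of stealthy ground states [22], would predict Poisson statistics until $n^d\approx N$. But a polynomial of degree $n$ resolves a boundary cap of mass $n^{-(d+1+2\kappa)}$, and this mass cannot be much smaller than $1/N$. Past that point a residual field survives, and the particles gather near its critical set.

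Several ingredients come from approximation theory. The obstruction to equal-weight quadrature is Bernstein's [4], and sharp existence results for doubling weights are in [12, 9]. Coalescence of nodes in optimal equal-weight rules on an interval appears in [1], and random equal-weight rules in [19]. We adapt the degree argument of Bondarenko, Radchenko and Viazovska [5], using polynomial inequalities in the style of [16, 8, 10]. Existence of quadratures is not enough for us: we need them to have asymptotically full entropy. Lemma 3.4 is a crude form of the convergence of the singular integral in Tarry's problem [2]. The passage from entropy to averaged Poisson statistics follows the approach of [14, 15].

## 2. Main results

We normalize the Fourier transform by $g(x)=\int e^{i\xi\cdot x}\,\widehat g(\xi)\,\mathrm d\xi$. Then $\mathcal E(\nu)=\int|\widehat\nu|^2\,\widehat g$, where $\widehat\nu(\xi)=\int e^{-i\xi\cdot x}\mathrm d\nu$. We write $h^\nu=g*\nu$ and $\mathrm{ent}[\mu]=\int\mu\log\mu$, identifying a measure with its density.

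**Definition 2.1.** A kernel $g$ is of *Gaussian type* if $\widehat g$ is even, continuous and positive, and $\widehat g(\xi)\le Ce^{-c|\xi|^\sigma}$ for some $\sigma>1$.

A potential $V:\mathbf R^d\to\mathbf R$ is *admissible* if it is lower semicontinuous, tends to $+\infty$ at infinity, and satisfies $e^{-\alpha V}\in L^1$ for some $\alpha>0$.

The measure $\mu_V$ is *regular with edge exponent* $\kappa\ge0$ if:

1. its support $\Sigma$ is a compact domain with $C^\infty$ boundary, not necessarily connected;
2. it has a density satisfying $c\operatorname{dist}(x,\partial\Sigma)^\kappa\le\mu_V(x)\le C\operatorname{dist}(x,\partial\Sigma)^\kappa$ on $\Sigma$.

In that case we set

$$\gamma:=d+1+2\kappa,\qquad n_N:=N^{1/\gamma}.$$

We call $N$ *compatible* if $N\mu_V(\Sigma')$ is an integer for each component $\Sigma'$ of $\Sigma$. If $\Sigma$ is connected, every $N$ is compatible.

Throughout, $g$ is of Gaussian type and $V$ is admissible. By [17, Lemma 3.1], $\mu_V$ exists, is unique and has compact support, and for a suitable constant $c_V$,

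$$\zeta:=2h^{\mu_V}+V-c_V\ge0,\qquad \zeta=0\ \text{ on }\Sigma.\tag{2.1}$$

The equality extends from $\mu_V$-a.e. point to all of $\Sigma$ by lower semicontinuity. Every compactly supported probability measure $\mu$ occurs as $\mu_V$: take $V=-2h^\mu+\operatorname{dist}(\cdot,\operatorname{supp}\mu)^2$.

We fix an open ball $B_R$, centered at $0$, containing the compact set $\{\zeta=0\}$. We write $\nu_N:=\mathrm{emp}_N-\mu_V$. We allow $\beta=\infty$, in which case $\mathbb P_{N,\infty}$ is any probability measure on the minimizers of $\mathcal H_N$.

**Definition 2.2.** Let $\Pi_\lambda$ be the Poisson process of constant intensity $\lambda$. The local point process is *asymptotically Poisson* if, for every cube $\Lambda$,

$$\int_\Sigma d_{\rm TV}\big(\mathrm{Law}(\Xi^x|_\Lambda),\,\mathrm{Law}(\Pi_{\mu_V(x)}|_\Lambda)\big)\,\mathrm dx\to0.$$

It is *asymptotically empty* if $\int_{\operatorname{int}\Sigma}\mathbb P_{N,\beta}(\Xi^x(\Lambda)>0)\,\mathrm dx\to0$ for every cube $\Lambda$.

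Our theorems rest on two deterministic estimates. The first limits how well $N$ particles can imitate $\mu_V$.

**Proposition 2.3 (Lower bounds for the energy).** *The following hold for all large $N$ and all $X_N\in B_R^N$.*

1. *If $\mu_V$ is regular, then $\mathcal E(\nu_N)\ge\exp(-Cn_N\log N)$.*
2. *If $\mu_V$ has a bounded density, then $\mathcal E(\nu_N)\ge\exp(-o(N^{1/d}\log N))$, uniformly in $X_N$.*
3. *Let $\Sigma\subset U_1\cup U_2$, where $U_1,U_2\subset B_R$ are fixed open sets with disjoint closures. If all particles lie in $U_1\cup U_2$ and $\operatorname{dist}(N\mu_V(U_1),\mathbf Z)\ge1/N$, then $\mathcal E(\nu_N)\ge\exp(-C(\log N)^2)$.*

The second says that, below this obstruction, equal-weight quadratures have full entropy. Let $D\le(n+1)^d$ be the number of multi-indices $\alpha$ with $1\le|\alpha|\le n$, and put

$$\mathsf m_n(X_N):=\Big(\int x^\alpha\,\mathrm d\nu_N\Big)_{1\le|\alpha|\le n}\in\mathbf R^D.$$

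**Proposition 2.4 (Entropy of quadratures).** *Let $\mu_V$ be regular. There are $c_0,C>0$ with the following property. Let $N\to\infty$ through compatible values, with $\sqrt{n_N}\le n\le c_0n_N$ and $n^{d+1}=o(N)$. Then, uniformly over Borel functions $F\ge0$ on $\mathbf R^D$,*

$$\int_{\Sigma^N}F(\mathsf m_n(X_N))\,\mathrm dX_N\ \ge\ e^{-N\mathrm{ent}[\mu_V]-o(N)}\int_{|y|\le C^{-n}}F(y)\,\mathrm dy.$$

These are proved in Sections 4 and 5. Our main result follows from them.

**Theorem 1 (End of the Poisson regime).** *Let $g$ be of Gaussian type, $V$ admissible, and $\mu_V$ regular with edge exponent $\kappa\ge0$. There are constants $0<c<C$, depending on $g$ and $V$, such that the following hold.*

1. *Let $N\to\infty$ through compatible values, with $N\beta\gg\log N$. Assume that $\log\beta\le c\,n_N\log N$ if $\kappa>0$, and that $\log\beta\le o(n_N\log N)$ if $\kappa=0$. Then the local point process is asymptotically Poisson.*
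2. *If $C\,n_N\log N\le\log\beta\le\infty$, then the local point process is asymptotically empty. In fact, for every $r_N=o(1/n_N)$,*
$$\int_\Sigma\mathbb P_{N,\beta}\big(B(x,r_N)\text{ contains a particle}\big)\,\mathrm dx\to0.$$

The absence of crystallization requires no regularity.

**Theorem 2 (No crystallization).** *Let $g$ be of Gaussian type and $V$ admissible, and suppose that $\mu_V$ has a bounded density. There is a sequence $L_N=o(N^{1/d}\log N)$ such that the local point process is asymptotically empty whenever $L_N\le\log\beta\le\infty$. In particular, this holds for minimizers of $\mathcal H_N$.*

Compatibility cannot be dropped from Theorem 1. One extra particle can change the statistics of the whole bulk.

**Corollary 2.5 (Parity).** *In the setting of Theorem 1, suppose that $\Sigma$ has two components, each of mass $\frac12$, and that $\zeta>0$ outside $\Sigma$. There is $C$ such that, if*

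$$C(\log N)^2\le\log\beta\ll n_N\log N,$$

*then the local point process is asymptotically Poisson along even $N$ and asymptotically empty along odd $N$.*

The proofs of these three statements are in Section 6.

**Remark 2.6.** The critical scale of $\log\beta$ is $N^{1/2}\log N$ for the uniform law on an interval. It is $N^{1/3}\log N$ for the semicircle law and for the uniform law on a disc.

**Remark 2.7.** We do not describe the window between the two parts of Theorem 1. Also, Definition 2.2 gives convergence in measure in $x$, and hence for a.e. $x$ along a subsequence. We make no claim at a prescribed centering point.

## 3. Preliminaries

From now on $\mu=\mu_V$. Constants $c,C$ may change from line to line. They never depend on $N$, $\beta$ or the degree $n$.

By (2.1), $\mathcal H_N$ differs by a constant from $N^2\mathcal E(\nu_N)+N\sum_i\zeta(x_i)$. Hence

$$\mathrm d\mathbb P_{N,\beta}=\frac1{K_N}\exp\Big(-\beta N^2\mathcal E(\nu_N)-\beta N\sum_i\zeta(x_i)\Big)\mathrm dX_N,\tag{3.1}$$

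where $K_N$ is the normalizing constant.

**Lemma 3.1 (Confinement).** *Suppose that $\mu$ has a bounded density and $N\beta\gg\log N$, with $\beta=\infty$ allowed. Then $\mathrm{emp}_N\to\mu$ weakly in probability. If $U\supset\{\zeta=0\}$ is open, then all particles lie in $U$ with probability tending to one.*

*Proof.* The mean of $\mathcal E(\nu_N)$ under $\mu^{\otimes N}$ is at most $g(0)/N$. Jensen's inequality gives $K_N\ge\exp(-N\mathrm{ent}[\mu]-\beta Ng(0))$. Since $\int e^{-N\beta\zeta}\le C$, for each $\epsilon>0$ we get

$$\mathbb P_{N,\beta}(\mathcal E(\nu_N)>\epsilon)\le C^Ne^{\beta Ng(0)-\beta N^2\epsilon}\to0.$$

Let $\zeta_0=\inf_{U^c}\zeta>0$. If $\mathcal E(\nu_N)\le\epsilon$, moving $x_1$ to any $y\in\Sigma$ raises $N^2\mathcal E(\nu_N)$ by at most $4N\sqrt{g(0)\epsilon}+4g(0)$. This is at most $N\zeta_0/2$ for small $\epsilon$ and large $N$. Comparing the densities of the two configurations and averaging over $y$ gives

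$$\mathbb P_{N,\beta}\big(x_1\notin U,\ \mathcal E(\nu_N)\le\epsilon\big)\le\frac1{|\Sigma|}\int_{U^c}e^{N\beta(\zeta_0/2-\zeta)}\le Ce^{-N\beta\zeta_0/2}=o(1/N).$$

For a minimizer, $\mathcal E(\nu_N)\le g(0)/N$, and the same move would lower $\mathcal H_N$ if a particle were outside $U$. Finally, $\widehat g>0$, so for measures on a fixed ball $\mathcal E(\nu_N)\to0$ implies weak convergence. ∎

Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$. We use the following known facts.

**Lemma 3.2 (Polynomials).**

1. *(Brudnyi–Ganzburg [6].) If $K$ is a convex body, $E\subset K$ is measurable and $p\in\mathcal P_n$, then $\sup_K|p|\le(4d|K|/|E|)^n\sup_E|p|$.*
2. *(Wongkew [23].) If $0\ne p\in\mathcal P_n$ and $nr\le1$, then the points of $B_R$ within distance $r$ of $\{p=0\}$ have volume at most $Cnr$.*
3. *(Christoffel function; see [16].) For $s\in[-1,1]$ there is a univariate $q\in\mathcal P_n$ with $q(s)=1$ and $\int_{-1}^1q^2\le C\big(n^{-1}\sqrt{1-s^2}+n^{-2}\big)$.*

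We also use the standard fact that the following norms on $\mathcal P_n$ are equivalent up to factors $C^n$: the supremum and $L^1$ norms on any fixed ball or cube, and the Euclidean norm $|p|$ of the coefficient vector. We identify polynomials without constant term with vectors in $\mathbf R^D$, so that $p\cdot\mathsf m_n(X_N)=\int p\,\mathrm d\nu_N$.

**Lemma 3.3 (Energy and moments).** *There are $c_1,C_0>0$ such that the following hold for large $n,N$ and all $X_N\in B_R^N$.*

1. *There is a nonnegative quadratic form $\mathcal Q_n$ on $\mathbf R^D$, depending only on $g$ and $n$, with*
$$|\mathcal E(\nu_N)-\mathcal Q_n(\mathsf m_n(X_N))|\le e^{-c_1n\log n}.$$
*Moreover, each $\partial_jh^{\nu_N}$ is within $e^{-c_1n\log n}$ of an element of $\mathcal P_n$, uniformly on $B_R$.*
2. *If $n\le N$ and $\mathcal E(\nu_N)\le N^{-C_0n}$, then $\big|\int p\,\mathrm d\nu_N\big|\le3N^{-n}\sup_{B_R}|p|$ for all $p\in\mathcal P_n$.*

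*Proof.* **Step 1:** Item 1.

The Taylor polynomial of $e^{is}$ of degree $n$ has error at most $|s|^{n+1}/(n+1)!$. Also $\int|\xi|^k\widehat g\le C^kk^{k/\sigma}$. So replacing the exponential in $\widehat\nu_N$ by its Taylor polynomial changes $\widehat\nu_N$ by at most $C^nn^{-(1-1/\sigma)n}$ in $L^2(\widehat g)$. The result is linear in $\mathsf m_n(X_N)$, and we take $\mathcal Q_n$ to be its squared norm. Since $\mathcal E(\nu_N)\le4g(0)$, the first claim follows. For the second, expand $e^{i\xi\cdot x}$ in the same way in $\partial_jh^{\nu_N}(x)=\int i\xi_je^{i\xi\cdot x}\,\widehat\nu_N\,\widehat g$.

**Step 2:** Item 2.

Put

$$\psi(x)=\prod_{j=1}^d\Big(\frac{\sin(N^{-3}x^{(j)})}{N^{-3}x^{(j)}}\Big)^{2n+2},\qquad\phi=1-(1-\psi)^n.$$

Then $0\le\phi\le n\psi$ everywhere, and $|1-\phi|\le N^{-n}$ on $B_R$. The Fourier transform of $p\phi$ is supported in $\{|\xi|\le C/N\}$, where $\widehat g\ge c$.

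Normalize $\sup_{B_R}|p|=1$. Then $|p(x)|\le C^n\prod_j(1+|x^{(j)}|)^n$, so $\|p\phi\|_{L^2}\le N^{Cn}$. Cauchy–Schwarz in Fourier variables gives

$$\Big|\int p\,\mathrm d\nu_N\Big|\le2N^{-n}+\Big|\int p\phi\,\mathrm d\nu_N\Big|\le2N^{-n}+N^{Cn}\sqrt{\mathcal E(\nu_N)}.\qquad∎$$

**Lemma 3.4 (Smoothing by few particles).** *Let $Q$ be a fixed cube and $k=4nD$. If $y_1,\dots,y_k$ are independent and uniform in $Q$, then $(\sum_iy_i^\alpha)_{1\le|\alpha|\le n}$ has a density bounded by $C^{nD}$.*

*Proof.* We first claim that, for $p\in\mathbf R^D$,

$$|\mathbb E\,e^{ip(y_1)}|\le C|p|^{-1/(2n)}.\tag{3.2}$$

This is trivial if $|p|\le4^n$. Otherwise choose $j$ with $\sup_Q|\partial_jp|\ge C^{-n}|p|$. By Lemma 3.2(1), the set where $|\partial_jp|\le|p|^{1/2}$ has measure at most $C|p|^{-1/(2n)}$ in $Q$. On each line in direction $j$, its complement splits into $O(n)$ intervals on which $\partial_jp$ is monotone. By the first derivative test for oscillatory integrals, these contribute at most $Cn|p|^{-1/2}\le C|p|^{-1/(2n)}$. This proves (3.2).

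The characteristic function of the sum is therefore bounded by $\min\{1,(C^{2n}/|p|)^{2D}\}$. Its integral over $\mathbf R^D$ is at most $C^{nD}$, and Fourier inversion finishes the proof. ∎

## 4. Proof of Proposition 2.3

In each case we choose a degree $n=n(N)\to\infty$ and assume that $\mathcal E(\nu_N)\le N^{-C_0n}$ for some configurations along a subsequence. By Lemma 3.3(2),

$$\Big|\int p\,\mathrm d\nu_N\Big|\le N^{-n/2}\quad\text{for } p\in\mathcal P_n\text{ with }\sup_{B_R}|p|\le C^n.\tag{4.1}$$

This error is smaller than every power of $N$. By the equivalence of norms, all polynomials below satisfy the size condition. We derive a contradiction, which gives $\mathcal E(\nu_N)>N^{-C_0n}$.

**Step 1:** Regular measures.

Let $x_0\in\Sigma$ be farthest from the origin, and set $u(x)=(|x_0|-x\cdot x_0/|x_0|)/(2R)$. Then $0\le u\le1$ on $\Sigma$ and $|u|\le1$ on $B_R$. The domain $\Sigma$ lies in the ball of radius $|x_0|$ and contains a ball tangent to it at $x_0$. Therefore

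$$\mu(u\le s)\asymp s^{\gamma/2},\qquad0<s\le1.\tag{4.2}$$

Fix an integer $l>\gamma/2+1$. With $T_m$ the Chebyshev polynomial, define

$$J_m(u)=\Big(\frac{1-T_m(1-2u)}{2m^2u}\Big)^l,\qquad\text{so that}\quad J_m(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^{2l}.$$

We have $0\le J_m\le\min\{1,(m^2u)^{-l}\}$ on $[0,1]$, and $J_m\ge c$ on $(-\infty,m^{-2}]$. By (4.2),

$$\int J_m(u)\,\mathrm d\mu\asymp m^{-\gamma},\qquad\int uJ_m(u)\,\mathrm d\mu\le Cm^{-\gamma-2}.$$

For a large constant $C_1$ it follows that $\int(C_1^2m^{-2}-u)J_m(u)\,\mathrm d\mu\ge cm^{-\gamma-2}$.

Take $m=\lceil C_2n_N\rceil$ and $n=lm$. By (4.1), the last integral remains positive when $\mu$ is replaced by $\mathrm{emp}_N$. So some particle has $u\le C_1^2m^{-2}$. With $m'=\lfloor m/C_1\rfloor$, a second use of (4.1) gives

$$\frac cN\le\int J_{m'}(u)\,\mathrm d\,\mathrm{emp}_N\le Cm^{-\gamma}\le\frac{C\,C_2^{-\gamma}}N.$$

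This is false when $C_2$ is large.

**Step 2:** Bounded densities.

Fix $\epsilon\in(0,1)$ and take $n=\lfloor\epsilon N^{1/d}\rfloor$. Let $x_0\in\Sigma$ maximize the first coordinate, and fix a small $\eta>0$. Since $\mathrm{emp}_N\to\mu$ weakly, some particle $y$ eventually lies within $\eta$ of $x_0$.

The box $[-2R,x_0^{(1)}+\eta]\times[-2R,2R]^{d-1}$ contains $\Sigma$ and $y$, and $y$ is within $2\eta$ of one of its faces. Apply Lemma 3.2(3) in each coordinate with degree $\lfloor n/(2d)\rfloor$, and let $q$ be the product of the resulting polynomials. Then $q(y)=1$, and

$$\frac1N\le\int q^2\,\mathrm d\,\mathrm{emp}_N\le C\|\mu\|_\infty\,n^{-d}\big(\sqrt\eta+n^{-1}\big)+N^{-n/2}.$$

This is false when $\sqrt\eta$ is small compared with $\epsilon^d$. As $\epsilon$ is arbitrary, item 2 follows.

**Step 3:** Disconnected supports.

Fix a polynomial $q_0$ with $|q_0-\mathbf 1_{U_1}|\le\frac1{10}$ on $U_1\cup U_2$. For odd $m$ put

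$$q=\sum_{j>m/2}\binom mjq_0^j(1-q_0)^{m-j}.$$

Then $|q-\mathbf 1_{U_1}|\le2^m(0.11)^{m/2}=(0.44)^{m/2}$ on $U_1\cup U_2$. Choose $m\asymp\log N$ so that this is at most $N^{-3}$, and take $n=m\deg q_0$. Since $N\,\mathrm{emp}_N(U_1)$ is an integer, $\big|\int q\,\mathrm d\nu_N\big|\ge N^{-2}-2N^{-3}$. This contradicts (4.1). ∎

## 5. Proof of Proposition 2.4

We construct a set of configurations of nearly maximal volume that are close to $\mu$. We then correct their moments with a low-dimensional family of flows that nearly preserve volume.

**Step 1:** A metric adapted to the edge.

Write $\Sigma=\{w\ge0\}$, where $w$ is smooth, positive in the interior, and has nonzero gradient on $\partial\Sigma$. Identify $\Sigma$ with

$$M=\{(x,t)\in\mathbf R^{d+1}:t^2=w(x),\ t\ge0\}.$$

This is a smooth compact Riemannian manifold with boundary. Let $d_M$ be its path distance, which is infinite between different components. In this section $B(z,r)$ denotes a ball for $d_M$, and the Riemannian gradient $\nabla_M$ is viewed as a vector in $\mathbf R^{d+1}$.

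The density of Lebesgue measure $\mathrm dx$ with respect to Riemannian volume is $t$ times a smooth positive function. Thus $\mu$ has density comparable to $t^{2\kappa+1}$, and

$$\mu(B(z,r))\asymp r^d\,(t(z)+r)^{2\kappa+1},\qquad0<r\le1.\tag{5.1}$$

Put $A=\gamma+2$. For $p\in\mathcal P_n$ define

$$\omega(z)=(1+nt(z))^{-\frac1{2d}},\qquad\|p\|=\int|\nabla_Mp|\,\omega\,\mathrm d\mu,\qquad p^\sharp(z)=\sup_y\frac{|\nabla_Mp(y)|}{(1+n\,d_M(y,z))^A}.$$

Since $t$ is $1$-Lipschitz, we have

$$\omega(y)\le(1+n\,d_M(y,z))\,\omega(z),\qquad p^\sharp(y)\le(1+n\,d_M(y,z))^A\,p^\sharp(z).\tag{5.2}$$

**Step 2:** Polynomial inequalities.

We prove that, for $p\in\mathcal P_n$,

$$|\nabla_Mp(y)-\nabla_Mp(z)|\le Cn\,d_M(y,z)\,p^\sharp(z)\quad\text{if }d_M(y,z)\le1/n,\tag{5.3}$$

and that, for all small $a>0$, with $C$ independent of $a$,

$$\int p^\sharp\omega\,\mathrm d\mu\le C\|p\|,\qquad\int_{\{t\le6a/n\}}p^\sharp\omega\,\mathrm d\mu\le Ca\|p\|.\tag{5.4}$$

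**Substep 2.1:** A Euclidean estimate.

Suppose that $f\in\mathcal P_{2n}$ satisfies $|f(v)|\le S(1+n|v|)^{A+1}$ on a fixed cube $[-r,r]^d$. Then

$$|\partial^\alpha f(v)|\le Cn^{|\alpha|}S\qquad\text{for }|\alpha|\le2,\ |v|\le1/n.\tag{5.5}$$

By recentering and halving the cube, it suffices to treat $v=0$. Fix an integer $l\ge A+1$ and let

$$\chi(v)=\prod_j\Big(\frac{T_{2n+1}(v_j/r)}{T_{2n+1}'(0)\,v_j/r}\Big)^l.$$

Then $\chi(0)=1$, and $|\chi(v)|\le C(1+n|v|)^{-l}$ on the cube. The polynomials $\chi$ and $f\chi$ have degree $O(n)$ and are bounded there by $C$ and $CS$. Apply Bernstein's inequality to both at the center of the cube, and use the Leibniz rule.

**Substep 2.2:** Proof of (5.3).

Fix $z$ and put $S=p^\sharp(z)/n$. Integration along shortest paths gives

$$|p(y)-p(z)|\le S(1+n\,d_M(y,z))^{A+1}.\tag{5.6}$$

By (5.2), it suffices to bound the first and second derivatives of $p$ at $z$ by $Cn^2S$, in uniformly smooth charts of $M$. At a fixed distance from the boundary, this is (5.5) in Euclidean coordinates.

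Near the boundary, choose Euclidean coordinates in which $z=(0,s_0^2)$ with $s_0\ge0$, and $\Sigma$ is locally $\{y_d\ge\varphi(y')\}$ with $|\varphi(y')|\le\lambda|y'|^2$. Here $\lambda$ is a fixed constant. The map $(y',s)\mapsto(y',\varphi(y')+s^2)$, for $s\ge0$, gives a uniformly smooth chart of $M$. Consider the polynomial

$$f(y',s)=p(y',\lambda|y'|^2+s^2)-p(z)\in\mathcal P_{2n}.$$

For $(y',s)$ in a fixed cube around $v_0=(0,s_0)$, the argument of $p$ lies in $\Sigma$, at $d_M$-distance at most $C|(y',s)-v_0|$ from $z$. By (5.6), estimate (5.5) applies to $f$ around $v_0$.

At $v_0$, the first and second derivatives of $f$ agree with those of $p$ in the chart, except for the second derivatives in $y'$. These differ by $O(|\partial_dp(z)|)$. Now

$$\partial_sf(0,s_0)=2s_0\,\partial_dp(z),\qquad\partial_sf(0,0)=0.$$

If $s_0\ge1/n$, the first derivative bound in (5.5) gives $|\partial_dp(z)|\le Cn^2S$. If $0<s_0<1/n$, the mean value theorem and the second derivative bound give the same estimate. The case $s_0=0$ follows by continuity. This proves (5.3).

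**Substep 2.3:** Proof of (5.4).

Let $y_0$ attain the supremum defining $p^\sharp(z)$. The triangle inequality gives $p^\sharp(y_0)=|\nabla_Mp(y_0)|$. By (5.3), $|\nabla_Mp|\ge\frac12|\nabla_Mp(y_0)|$ on $B(y_0,c/n)$. Averaging over this ball and using (5.1) and (5.2), we get

$$p^\sharp(z)\,\omega(z)\le C\int\frac{|\nabla_Mp(y)|\,\omega(y)}{\mu(B(y,1/n))}\,(1+n\,d_M(y,z))^{1-A}\,\mathrm d\mu(y).$$

Since $A-1>\gamma$, (5.1) implies

$$\int(1+n\,d_M(y,z))^{1-A}\,\mathrm d\mu(z)\le C\mu(B(y,1/n)).$$

Integrating the previous inequality in $z$ gives the first bound in (5.4).

For the second, cover the strip $\{t\le6a/n\}$ by balls of radius $1/n$ centered on $\partial M$, with bounded overlap. On each ball $p^\sharp\omega$ varies by a bounded factor, and the strip carries at most a fraction $Ca$ of the $\mu$-mass.

**Step 3:** A large set of configurations close to $\mu$.

Let $a>0$ be a small constant, to be fixed in Step 4, and put $r(z)=a^2\omega(z)/(100n)$. Choose a maximal family of disjoint balls $B(z_l,r(z_l))$. By (5.2), there is a partition of $M$ into cells $E_l$ with

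$$B(z_l,r(z_l))\subset E_l\subset B(z_l,3r(z_l)).$$

Since $r^d\ge c_an^{-d-1/2}$, the number of cells is $J\le C_an^{d+1/2}$. In particular, $J\log N=o(N)$.

We have $t+r\ge ca^2(1+nt)/n$, so (5.1) gives $\mu(E_l)\ge c(a^2/n)^\gamma$. We choose $c_0$, depending on $a$, so that $n\le c_0n_N$ forces $N\mu(E_l)\ge1$ for all $l$.

Call two cells adjacent if their closures meet, and choose a rooted spanning tree of the cells in each component of $M$. Let $\phi_l\in[0,1)$ be the fractional part of $N$ times the mass of the subtree rooted at $E_l$. By compatibility, $\phi_l=0$ at each root.

Let every other cell pass $\phi_l/N$ of its own mass to its parent. The resulting masses are $k_l/N$, where the $k_l$ are positive integers and $\sum_l|k_l-N\mu(E_l)|\le2J$.

Let $\mathcal G\subset\Sigma^N$ be the set of configurations with $k_l$ particles in $E_l$ for every $l$. For each $X_N\in\mathcal G$, the construction provides a coupling of $z\sim\mu$ and $x\sim\mathrm{emp}_N$ such that

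$$d_M(z,x)\le a^2\omega(z)/n.\tag{5.7}$$

The standard lower bound on multinomial coefficients gives

$$|\mathcal G|=N!\prod_l\frac{|E_l|^{k_l}}{k_l!}\ge(N+1)^{-J}\exp\Big(-\sum_lk_l\log\frac{k_l}{N|E_l|}\Big),$$

where $|\cdot|$ is Lebesgue measure. Since $c/N\le|E_l|\le C$, replacing $k_l$ by $N\mu(E_l)$ changes the sum by $O(J\log N)$. After this replacement the sum is at most $N\mathrm{ent}[\mu]$, by Jensen's inequality. Thus

$$|\mathcal G|\ge e^{-N\mathrm{ent}[\mu]-o(N)}.\tag{5.8}$$

**Step 4:** Correcting the moments.

Take a smooth partition of unity subordinate to at most $C_an^d$ balls $B(y_j,a/n)$, and discard the functions for which $t(y_j)<2a/n$. The remaining functions $\psi_j\ge0$ vanish on $\{t\le a/n\}$ and satisfy

$$\sum_j\psi_j\le1,\qquad\sum_j\psi_j=1\ \text{ on }\{t\ge3a/n\},\qquad\sum_j|\nabla_M\psi_j|\le C_an.$$

Let $\mathcal B_r$ be the set of families $b=(b_j)$ with $b_j\in\mathbf R^{d+1}$ and $|b_j|\le r$. For $b\in\mathcal B_2$, let $v_b$ be the tangential part of $\omega\sum_j\psi_jb_j$, and let $\Phi_b$ be its flow at time $a/n$. This is a diffeomorphism of $\Sigma$, and it acts on configurations particle by particle.

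On the support of $v_b$ we have $1/t\le n/a$. So the divergence of $v_b$ with respect to $\mathrm dx$ is at most $C_an\omega$ in absolute value, and the Jacobian of $\Phi_b$ at $x$ is at least $e^{-C_a\omega(x)}$. On $\mathcal G$, (5.7) gives $\sum_i\omega(x_i)\le2N\int\omega\,\mathrm d\mu$, which is $o(N)$ because $n\to\infty$. Consequently, uniformly in $b\in\mathcal B_2$,

$$\int_{\Sigma^N}F(\mathsf m_n(X_N))\,\mathrm dX_N\ge e^{-o(N)}\int_{\mathcal G}F(\mathsf m_n(\Phi_bX_N))\,\mathrm dX_N.\tag{5.9}$$

Fix $X_N\in\mathcal G$ and $b'\in\mathcal B_{1/10}$. For $p\in\mathbf R^D$ define

$$b_j(p)=\frac{\nabla_Mp(y_j)}{\max\{|\nabla_Mp(y_j)|,\frac1{10}\}},\qquad\Theta(p)=\mathsf m_n(\Phi_{b(p)+b'}X_N).$$

We claim that, if $a$ is small enough,

$$p\cdot\Theta(p)\ge\frac a{2n}\qquad\text{whenever }\|p\|=1.\tag{5.10}$$

In the proof of this claim, constants do not depend on $a$. Write $b=b(p)+b'$. Then

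$$b_j\cdot\nabla_Mp(y_j)\ge\tfrac9{10}|\nabla_Mp(y_j)|-\tfrac1{10}.$$

Let $(z,x)$ be as in (5.7), and let $y$ lie on the trajectory from $x$ to $\Phi_bx$. Then $d_M(y,z)\le3a/n$, and $d_M(y_j,z)\le4a/n$ whenever $\psi_j(y)\ne0$. From (5.2) and (5.3),

$$v_b(y)\cdot\nabla_Mp(y)\ge\omega(z)\Big[\tfrac9{10}|\nabla_Mp(z)|\,\mathbf 1_{\{t(z)\ge6a/n\}}-\tfrac15-Ca\,p^\sharp(z)\Big].$$

Also $|p(x)-p(z)|\le Ca^2\omega(z)p^\sharp(z)/n$. Integrate along the trajectory and then over the coupling. By (5.4),

$$p\cdot\Theta(p)=\frac1N\sum_ip(\Phi_bx_i)-\int p\,\mathrm d\mu\ \ge\ \frac an\Big(\frac9{10}-\frac15-Ca\Big).$$

We now fix $a$ small enough that (5.10) holds.

**Step 5:** Conclusion.

The set $\mathcal K=\{p\in\mathbf R^D:\|p\|\le1\}$ is a convex body with $0$ in its interior. By the equivalence of norms on a cube inside $\Sigma$, it is contained in $\{|p|\le C^n\}$.

Hence there is $C_3$ such that, for $|y|\le C_3^{-n}$, (5.10) gives $p\cdot(\Theta(p)-y)>0$ on $\partial\mathcal K$. The linear homotopy from $\Theta-y$ to the identity then has no zero on $\partial\mathcal K$. By Brouwer degree, $y\in\Theta(\mathcal K)$.

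The map $\Theta$ is $C^n$-Lipschitz. Indeed, with the norm $\max_j|b_j|$, the map $p\mapsto b(p)$ is $C^n$-Lipschitz, the map $b\mapsto\Phi_bx$ is $C$-Lipschitz by Gronwall's lemma, and the vector of monomials is $C^n$-Lipschitz on $\Sigma$. The area formula yields

$$\int_{\mathcal K}F\big(\mathsf m_n(\Phi_{b(p)+b'}X_N)\big)\,\mathrm dp\ge C^{-nD}\int_{|y|\le C_3^{-n}}F.$$

Integrate over $b'\in\mathcal B_{1/10}$. For fixed $p$ we have $b(p)+\mathcal B_{1/10}\subset\mathcal B_2$. Moreover $|\mathcal K|\le C^{nD}$ and $|\mathcal B_{1/10}|\ge e^{-Cn^d}|\mathcal B_2|$. By Fubini's theorem,

$$\frac1{|\mathcal B_2|}\int_{\mathcal B_2}F(\mathsf m_n(\Phi_bX_N))\,\mathrm db\ge e^{-Cn^{d+1}}\int_{|y|\le C_3^{-n}}F$$

for every $X_N\in\mathcal G$. Average (5.9) over $b\in\mathcal B_2$, and use (5.8) and $n^{d+1}=o(N)$. ∎

## 6. Proofs of Theorems 1 and 2

### The Poisson regime

*Proof of Theorem 1, item 1.*

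**Step 1:** Reduction to moments.

Take

$$n=\Big\lceil C_4\frac{\max\{\log\beta,0\}}{\log N}+\sqrt{n_N}\Big\rceil.$$

Then $\log n\ge(\log N)/(2\gamma)$. For a large constant $C_4$ we therefore have $\beta N^2e^{-c_1n\log n}\le1$ for all large $N$.

If the constant $c$ in the theorem is small, then $n\le c_0n_N$. Moreover $n^{d+1}=o(N)$: for $\kappa>0$ because $\gamma>d+1$, and for $\kappa=0$ because $n=o(n_N)$.

Put $F=\exp(-\beta N^2\mathcal Q_n)$. By Lemma 3.3(1), on $B_R^N$ the weights $e^{-\beta N^2\mathcal E(\nu_N)}$ and $F(\mathsf m_n(X_N))$ agree up to a factor $e$.

Let $I(r)=\int_{|y|\le r}F$. Since $F$ is nonincreasing along rays, $I(r)/r^D$ is nonincreasing. Hence $I(C^{\pm n})=e^{o(N)}I(1)$. As $\zeta=0$ on $\Sigma$, Proposition 2.4 gives

$$K_N\ge e^{-N\mathrm{ent}[\mu]-o(N)}I(1).\tag{6.1}$$

**Step 2:** Removing $o(N)$ particles.

Fix a cube $Q\subset\operatorname{int}\Sigma$ and let $k=4nD=o(N)$. Let $\mathcal A$ be the event that all particles lie in $B_R$ and at least $k$ lie in $Q$. By Lemma 3.1, $\mathbb P_{N,\beta}(\mathcal A)\to1$.

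Condition on $\mathcal A$, delete $k$ of the particles in $Q$, and list the others in uniformly random order. By (3.1) and a union bound over the deleted labels, the resulting exchangeable vector $X'$ has density at most

$$\frac{e}{\mathbb P_{N,\beta}(\mathcal A)\,K_N}\binom Nk\int_{Q^k}F(\mathsf m_n(X',Y))\,\mathrm dY.$$

Fix $X'$ and let $Y$ be uniform in $Q^k$. By Lemma 3.4, the vector $\mathsf m_n(X',Y)$ has density at most $N^DC^{nD}$. Its norm is at most $C^n$. So the last integral is at most

$$|Q|^kN^DC^{nD}I(C^n)=e^{o(N)}I(1).$$

The factor $I(1)$ cancels against (6.1), and $\binom Nk=e^{o(N)}$. The density of $X'$ is therefore bounded by $e^{N\mathrm{ent}[\mu]+o(N)}$.

**Step 3:** Conclusion.

By Lemma 3.1, the one-particle marginal of $X'$ converges weakly to $\mu$. Lemma 7.1 shows that the local point process of $X'$ is asymptotically Poisson. The deleted particles affect $\Xi^x|_\Lambda$ only for a set of $x$ of measure at most $k|\Lambda|/N\to0$. The conditioning on $\mathcal A$ costs $o(1)$ in total variation. ∎

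### The condensed regime

**Lemma 6.1 (Condensation).** *Let $\mu$ have a bounded density. Let $L=L(N)\to\infty$ and $5L\le\log\beta\le\infty$, and suppose that $\mathcal E(\nu_N)\ge e^{-L}$ with probability tending to one. If $r_N=o((\log L)/L)$, then*

$$\int_{\operatorname{int}\Sigma}\mathbb P_{N,\beta}\big(B(x,r_N)\text{ contains a particle}\big)\,\mathrm dx\to0.$$

*Proof.* **Step 1:** The force on each interior particle is small.

Write $h=h^{\nu_N}$. By (2.1) and $\nabla g(0)=0$, we have $\nabla_{x_i}\mathcal H_N=2N\nabla h(x_i)$ when $x_i\in\operatorname{int}\Sigma$.

Fix an open set $W$ with closure in $\operatorname{int}\Sigma$, and $0\le\chi\in C_c^\infty(\operatorname{int}\Sigma)$ equal to $1$ on $W$. For $\beta<\infty$, integration by parts gives

$$\beta\,\mathbb E\big[\chi(x_i)|\nabla_{x_i}\mathcal H_N|^2\big]=\mathbb E\big[\operatorname{div}_{x_i}(\chi(x_i)\nabla_{x_i}\mathcal H_N)\big]\le CN.$$

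Summing over $i$, we obtain $\mathbb E\sum_i\chi(x_i)|\nabla h(x_i)|^2\le C/\beta$. By Markov's inequality, with probability at least $1-Ce^{-L}$,

$$|\nabla h(x_i)|\le e^{-2L}\quad\text{for every }x_i\in W.\tag{6.2}$$

For minimizers, $\nabla h(x_i)=0$ at all such particles, so (6.2) also holds when $\beta=\infty$.

**Step 2:** The set where the force is small is thin.

Work on the event where (6.2) holds, $X_N\in B_R^N$ and $\mathcal E(\nu_N)\ge e^{-L}$. Its probability tends to one. Since

$$\mathcal E(\nu_N)=\int h\,\mathrm d\nu_N\le2R\sup_{B_R}|\nabla h|,$$

some $j$ satisfies $\sup_{B_R}|\partial_jh|\ge ce^{-L}$.

Let $m$ be the least integer with $c_1m\log m\ge2L$, so that $m\asymp L/\log L$. Lemma 3.3(1) gives $p\in\mathcal P_m$ within $e^{-2L}$ of $\partial_jh$ on $B_R$. Then $\sup_{B_R}|p|\ge ce^{-L}$, and every particle in $W$ belongs to

$$E=\{|p|\le2e^{-2L}\}.$$

By Lemma 3.2(1), $|E\cap B_R|\le Ce^{-L/m}\le Cm^{-c}$.

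A point outside $E$ but within $r_N$ of it is within $r_N$ of the zero set of the nonzero polynomial $p^2-4e^{-4L}$. By Lemma 3.2(2), the points of $B_R$ within $r_N$ of a particle in $W$ have total volume at most

$$C(m^{-c}+mr_N)\to0.$$

The claim follows by Fubini's theorem on compact subsets of $W$, and then by letting $W$ exhaust $\operatorname{int}\Sigma$. ∎

*Proof of Theorem 1, item 2.* By Lemma 3.1 and Proposition 2.3(1), Lemma 6.1 applies with $L$ a constant multiple of $n_N\log N$. Here $L/\log L\asymp n_N$, which gives the second assertion. The first follows because $N^{-1/d}=o(1/n_N)$. ∎

*Proof of Theorem 2.* By Lemma 3.1 and Proposition 2.3(2), Lemma 6.1 applies with some $L\to\infty$ satisfying $L=o(N^{1/d}\log N)$. Then $L/\log L=o(N^{1/d})$, so $r_N$ may be any constant multiple of $N^{-1/d}$. Take $L_N=5L$. ∎

*Proof of Corollary 2.5.* Even $N$ are compatible, so Theorem 1 applies to them. For odd $N$, choose neighborhoods $U_1,U_2\subset B_R$ of the two components with disjoint closures. By Lemma 3.1, they contain all particles with probability tending to one. Since $\operatorname{dist}(N/2,\mathbf Z)=\frac12$, Proposition 2.3(3) allows us to apply Lemma 6.1 with $L$ a constant multiple of $(\log N)^2$. ∎

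**Remark 6.2 (Ground states on the line).** If $d=1$ and $\mu$ is regular, a minimizer of $\mathcal H_N$ occupies at most $Cn_N$ distinct points of $\operatorname{int}\Sigma$. For the uniform law on an interval this is $C\sqrt N$.

Indeed, these points are zeros of the entire function $h'$. It satisfies $|h'(z)|\le C\exp(C|z|^{\sigma'})$ with $\sigma'=\sigma/(\sigma-1)$, and $|h'|\ge\exp(-Cn_N\log N)$ at some point of $B_R$. Jensen's formula on the disc of radius $n_N^{1/\sigma'}$ around that point gives the bound.

## 7. Appendix: Entropy and Poisson processes

We write $H(\cdot\,|\,\cdot)$ for relative entropy.

**Lemma 7.1.** *Let $\mu$ be a bounded probability density on $B_R$, and let $N'=N-o(N)$. Let $X'\in B_R^{N'}$ be exchangeable, with density at most $e^{N\mathrm{ent}[\mu]+o(N)}$. Suppose that its one-particle marginal $\rho$ converges weakly to $\mu$. Then its local point process at scale $N^{-1/d}$ is asymptotically Poisson with intensity $\mu(x)$, in the sense of Definition 2.2.*

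*Proof.* Let $P'$ be the law of $X'$. Then

$$N'\mathrm{ent}[\rho]+H(P'\,|\,\rho^{\otimes N'})=\mathrm{ent}[P']\le N\mathrm{ent}[\mu]+o(N).$$

Entropy is weakly lower semicontinuous on a compact set. Therefore $\mathrm{ent}[\rho]\to\mathrm{ent}[\mu]$ and $H(P'\,|\,\rho^{\otimes N'})=o(N)$.

With $\bar\rho=\frac12(\rho+\mu)$, lower semicontinuity also gives

$$H(\rho\,|\,\bar\rho)+H(\mu\,|\,\bar\rho)=\mathrm{ent}[\rho]+\mathrm{ent}[\mu]-2\,\mathrm{ent}[\bar\rho]\to0.$$

By Pinsker's inequality, $\rho\to\mu$ in $L^1$.

Let $\Pi$ be the Poisson process of intensity $N'\rho$. It has exactly $N'$ points with probability at least $c/\sqrt N$. Hence the unordered configuration $X'$ has relative entropy $o(N)$ with respect to $\Pi$.

Let $H_x$ be the relative entropy of the two restrictions to $x+N^{-1/d}\Lambda$. The process $\Pi$ is independent on disjoint sets, so relative entropy is superadditive over any tiling by such cubes. Integrating over translates of the tiling gives

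$$\int_{\mathbf R^d}H_x\,\mathrm dx\le\frac{|\Lambda|}N\,o(N)\to0.$$

By Pinsker's inequality and Cauchy–Schwarz, the total variation distance between these restrictions tends to $0$ in $L^1(B_R,\mathrm dx)$.

Finally, the total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. Since $\rho\to\mu$ in $L^1$ and translations are continuous in $L^1$,

$$\int_{\mathbf R^d}\int_\Lambda\Big|\frac{N'}N\rho(x+N^{-1/d}y)-\mu(x)\Big|\,\mathrm dy\,\mathrm dx\to0.\qquad∎$$
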